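\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{^{\intercal}}
\newcommand{\pe}{_{\mathrm{pe}}}
\newcommand{\dqed}{\hfill$\diamond$}
\newcommand{\rqed}{\hfill$\triangleright$}
\newcommand{\tqed}{\hfill$\triangleleft$}

\title{On the PE Decomposition of Regular Regressors:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the PE decomposition of
Mejia Uzeda and Broucke. The result concerns regular regressors: bounded
signals for which the directions that are not persistently exciting (PE) form
a subspace. It splits such a regressor into a PE part and a non-PE part, and
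the subspace carrying the PE part is unique. We prove from the definitions
that a linear image of a regular regressor is PE, or non-PE, exactly when a
constant matrix has full row rank, or is zero. Existence of the decomposition
then reduces to two matrix identities and uniqueness to a dimension count.
The only tool from analysis is the Bolzano--Weierstrass theorem.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} adaptive systems estimate a constant vector
$\psi \in \RR^q$ from a measurement $w\T(t)\psi$, where the known signal
$w(t) \in \RR^q$ is called the regressor. How much of $\psi$ can be learned
depends on the excitation of $w$, which is classically measured as follows
\cite{NA89}. All signals in this paper are measurable functions on
$[0,\infty)$.

\begin{definition} \label{def:PE}
A signal $v(t) \in \RR^p$ is \emph{persistently exciting} (PE) if, for some
$\beta,\, T > 0$ and every $t \geq 0$,
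\begin{equation} \label{eq:PE}
    \frac{1}{T} \int_t^{t+T} v(\tau) v\T(\tau) \,d\tau \succeq \beta I \,.
\end{equation}
It is \emph{non-PE} if none of the scalar signals $a\T v$, $a \in \RR^p$, is
PE. \rqed
\end{definition}

A regressor that is not PE may still have a part that is. For a stationary
regressor, PE amounts to positive definiteness of the autocovariance
\cite[Proposition~2.7.1]{SB89}, and the image of that matrix locates the PE
part; see \cite[Proposition~1]{GB26}. Mejia Uzeda and Broucke \cite{MB25}
replaced stationarity by a geometric condition called regularity. Their main
result, the \emph{PE decomposition} \cite[Theorem~2]{MB25}, splits a regular
regressor into a PE part and a non-PE part. They also showed that only one
subspace can carry the PE part \cite[Theorem~3]{MB25}. The decomposition is
applied to adaptive load balancing in \cite{MB26}, which refers to \cite{MB25}
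for its proof. We know of no other proof at this level of generality.

The existence proof in \cite{MB25} combines an argument about orthogonal
complements with a \emph{directional test}, quoted from
\cite[Lemma~2]{NA87}: a bounded signal $v$ is PE precisely when $a\T v$ is PE
for each $a \neq 0$. The uniqueness proof is considerably longer. It uses the
existence theorem, three lemmas on linear images, a theorem on sums of
regressors, and two computations with differences of oblique projections.

We replace all of this by one lemma, which says that a regular regressor can
be treated as a constant matrix. Let the columns of $U$ span the PE subspace
of $w$. Then $Lw$ is PE if and only if $LU$ has full row rank, and $Lw$ is
non-PE if and only if $LU = 0$. We assume no result from \cite{MB25} or
\cite{NA87}. In particular, the directional test is proved inside the lemma.

The ingredients of the lemma have precedents. When $w$ is itself PE, the rank
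condition is classical \cite[Lemma~4.8.3]{IS96}. The equivalence
\eqref{eq:key} below occurs in the proof of \cite[Lemma~3]{MB25}. The
subsequence argument is of a standard kind, and its starting point, that a
signal which is not PE is small in some direction over long windows, appears
for smooth signals in \cite[Lemma~3]{BBCBN25}. What we add is the observation
that the rank test has a direct proof and that both theorems are immediate
from it. The saving is largest for uniqueness.

The paper is arranged as follows. Section~\ref{sec:rank} recalls regularity
and proves the rank test. Section~\ref{sec:decomp} deduces the PE
decomposition and its uniqueness, the latter under a weaker hypothesis than in
\cite{MB25}. This completes the proof. Section~\ref{sec:conds} shows that
neither of the two requirements in the definition of regularity can be
dropped.

\section{A Rank Test for Regular Regressors}
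\label{sec:rank}

\subsection{Regularity and the PE Subspace}

The following notions are those of \cite{MB25}.

\begin{definition}
The \emph{non-PE set} of $w(t) \in \RR^q$ is
\begin{equation*}
    \cW^{\star} := \{\, \alpha \in \RR^q : \alpha\T w \text{ is not PE} \,\} \,.
\end{equation*}
Its orthogonal complement $\cW := (\cW^{\star})^{\perp}$ is the \emph{PE
subspace} of $w$, and $q\pe := \dim(\cW)$ is the \emph{degree of PE}. The
regressor is \emph{regular} when $w$ is bounded and $\cW^{\star}$ is a
subspace. \rqed
\end{definition}

For a regular regressor, taking orthogonal complements gives
$\cW^{\star} = \cW^{\perp}$. We allow matrices with no rows or no columns. A
signal in $\RR^0$ is then both PE and non-PE, so the cases $q\pe = 0$ and
$q\pe = q$ need no separate treatment.

\subsection{The Rank Test}

\begin{lemma}[Rank Test] \label{lem:rank}
Suppose $w(t) \in \RR^q$ is regular. Let the columns of $U$ span its PE
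subspace $\cW$, and let $L \in \RR^{p \times q}$. Then:
\begin{enumerate}
    \item[a)] $Lw$ is non-PE if and only if $LU = 0$;
    \item[b)] $Lw$ is PE if and only if $LU$ has full row rank. \dqed
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $v := Lw$ and $M := \sup_{t \geq 0} \| v(t) \| < \infty$. Since
$a\T v = (L\T a)\T w$ and $\cW^{\star} = \cW^{\perp}$, every $a \in \RR^p$
satisfies
\begin{equation} \label{eq:key}
    a\T v \text{ is not PE} \iff a\T L U = 0 \,.
\end{equation}

a) Apply \eqref{eq:key} to every $a$.

b) Suppose $v$ is PE and $a \neq 0$. Multiplying \eqref{eq:PE} by $a\T$ and
$a$ shows that $a\T v$ is PE, so $a\T LU \neq 0$ by \eqref{eq:key}. Thus $LU$
has full row rank.

Suppose instead that $v$ is not PE. For each integer $n \geq 1$, condition
\eqref{eq:PE} fails with $T = n$ and $\beta = 1/n^2$. Hence there are a time
$t_n \geq 0$ and a unit vector $a_n$ with
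\begin{equation*}
    \int_{t_n}^{t_n + n} (a_n\T v)^2 \,d\tau < \frac{1}{n} \,.
\end{equation*}
Along a subsequence, $a_n$ converges to a unit vector $a$. Fix any $T > 0$.
From $(a\T v)^2 \leq 2 (a_n\T v)^2 + 2 M^2 \| a - a_n \|^2$ we obtain, for
$n \geq T$,
\begin{equation*}
    \int_{t_n}^{t_n + T} (a\T v)^2 \,d\tau
    \leq \frac{2}{n} + 2 T M^2 \| a - a_n \|^2 \,.
\end{equation*}
The right side tends to zero along the subsequence. As $T$ was arbitrary,
$a\T v$ is not PE. By \eqref{eq:key} we have $a\T LU = 0$, so $LU$ does not
have full row rank.
\end{IEEEproof}

\section{The PE Decomposition}
\label{sec:decomp}

We use the notation of \cite{MB25}, which comes from geometric control
\cite{W85}. For a subspace $\cV \subseteq \RR^q$, let $U_{\cV}$ be a matrix
whose columns are a basis of $\cV$, and let $D_{\cV}$ be a matrix of full row
rank with kernel $\cV$. When $\cV_1 \oplus \cV_2 = \RR^q$, the projection on
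$\cV_1$ along $\cV_2$ is written $\Pi_{\cV_1}^{\cV_2}$, and
$(U_{\cV_1}, D_{\cV_2})$ is called a \emph{projection pair} if
$D_{\cV_2} U_{\cV_1} = I$. For instance, one may take $D_{\cV_2}$ and
$D_{\cV_1}$ to be the upper and lower block rows of
$\begin{bmatrix} U_{\cV_1} & U_{\cV_2} \end{bmatrix}^{-1}$.

The first theorem is \cite[Theorem~2]{MB25}.

\begin{theorem}[PE Decomposition] \label{thm:decomp}
Suppose $w(t) \in \RR^q$ is regular, with PE subspace $\cW$ and degree of PE
$q\pe$. Let $\cV$ be any subspace with $\cW \oplus \cV = \RR^q$, and let
$(U_{\cW}, D_{\cV})$ and $(U_{\cV}, D_{\cW})$ be projection pairs. Then
$w\pe := D_{\cV} w \in \RR^{q\pe}$ is PE,
$w_{\perp} := D_{\cW} w \in \RR^{q - q\pe}$ is non-PE, and
\begin{equation} \label{eq:decomp}
    w = \Pi_{\cW}^{\cV} w + \Pi_{\cV}^{\cW} w
      = U_{\cW} w\pe + U_{\cV} w_{\perp} \,.
\end{equation}
\dqed
\end{theorem}

\begin{IEEEproof}
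Since $D_{\cV} U_{\cW} = I$ and $D_{\cW} U_{\cW} = 0$, Lemma~\ref{lem:rank}
shows that $w\pe$ is PE and $w_{\perp}$ is non-PE. The matrix
$U_{\cW} D_{\cV}$ fixes the columns of $U_{\cW}$ and vanishes on $\cV$, so it
equals $\Pi_{\cW}^{\cV}$. Likewise $U_{\cV} D_{\cW} = \Pi_{\cV}^{\cW}$. These
two projections sum to $I$, which gives \eqref{eq:decomp}.
\end{IEEEproof}

The other directions of the rank test give uniqueness. The next theorem
contains \cite[Theorem~3]{MB25}, where the hypothesis is imposed for every
complement $\cV_{\circ}$ of $\cW_{\circ}$. One complement is enough.

\begin{theorem}[Uniqueness] \label{thm:unique}
Suppose $w(t) \in \RR^q$ is regular, with PE subspace $\cW$. Let
$\cW_{\circ} \oplus \cV_{\circ} = \RR^q$ be such that $D_{\cV_{\circ}} w$ is
PE and $D_{\cW_{\circ}} w$ is non-PE. Then $\cW_{\circ} = \cW$. \dqed
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:rank}~a) we have $D_{\cW_{\circ}} U_{\cW} = 0$, so
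$\cW \subseteq \cW_{\circ}$. By Lemma~\ref{lem:rank}~b) the
$\dim(\cW_{\circ}) \times \dim(\cW)$ matrix $D_{\cV_{\circ}} U_{\cW}$ has full
row rank, so $\dim(\cW_{\circ}) \leq \dim(\cW)$.
\end{IEEEproof}

\begin{remark}
We did not need the auxiliary results of \cite{MB25} on regular regressors,
but they can be read off. Let $w$ be regular. By \eqref{eq:key}, $Lw$ is
regular with PE subspace $L\cW$ \cite[Lemmas~2 and~3]{MB25}. Next let
$w = (w_1, w_2)$ with $w_1$ non-PE, and split the rows of $U$ into blocks
$U_1,\, U_2$ accordingly. The rank test gives $U_1 = 0$, so $w$ is non-PE
whenever $w_2$ is. If the blocks have equal size then $U_1 + U_2 = U_2$, so
$w_1 + w_2$ is PE, or non-PE, whenever $w_2$ is \cite[Theorem~1]{MB25}. \tqed
\end{remark}

\section{Conditions for the Decomposition}
\label{sec:conds}

The proof used the two requirements of regularity in separate places. The
subspace condition gave \eqref{eq:key}, and boundedness gave the limit in
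Lemma~\ref{lem:rank}~b). We now check that both are needed.

\subsection{The Subspace Condition}

Theorem~\ref{thm:decomp} has a converse: among bounded regressors, only
regular ones can be decomposed along every complement of a fixed subspace.

\begin{proposition}
Suppose $w(t) \in \RR^q$ is bounded. Let $\cW_{\circ} \subseteq \RR^q$ be a
subspace such that $D_{\cW_{\circ}} w$ is non-PE and $D_{\cV_{\circ}} w$ is PE
for every complement $\cV_{\circ}$ of $\cW_{\circ}$. Then $w$ is regular and
its PE subspace is $\cW_{\circ}$. \dqed
\end{proposition}

\begin{IEEEproof}
We show that $\cW^{\star} = \cW_{\circ}^{\perp}$. If
$\alpha \in \cW_{\circ}^{\perp}$ then $\alpha\T = a\T D_{\cW_{\circ}}$ for
some $a$, so $\alpha\T w$ is not PE. If $\alpha \notin \cW_{\circ}^{\perp}$
then $\cW_{\circ} + \{\alpha\}^{\perp} = \RR^q$, so the hyperplane
$\{\alpha\}^{\perp}$ contains a complement $\cV_{\circ}$ of $\cW_{\circ}$.
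Then $\alpha\T = a\T D_{\cV_{\circ}}$ for some $a \neq 0$, and $\alpha\T w$ is
PE because $D_{\cV_{\circ}} w$ is.
\end{IEEEproof}

\subsection{Boundedness}

When $\cW^{\star} = \{0\}$, Theorem~\ref{thm:decomp} asserts that $w$ is PE.
This is the nontrivial half of the directional test, so any proof of the
theorem has to establish that fact or quote it.

The fact fails without boundedness. Take $w(t) = (1, t)$ and
$\alpha \neq 0$. If $\alpha_2 = 0$ then $\alpha\T w$ is a non-zero constant.
Otherwise $\int_t^{t+1} (\alpha\T w)^2 \,d\tau \geq \alpha_2^2 / 12$ for all
$t \geq 0$. Hence $\cW^{\star} = \{0\}$. However, the unit vectors
$a_t := (t, -1) / \sqrt{1 + t^2}$ satisfy
\begin{equation*}
    \frac{1}{T} \int_t^{t+T} (a_t\T w(\tau))^2 \,d\tau
    = \frac{T^2}{3 (1 + t^2)} \,,
\end{equation*}
which tends to zero as $t \to \infty$ for each fixed $T > 0$. Therefore $w$ is
not PE.

\section{Conclusion}

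Whether a linear image of a regular regressor is PE or non-PE is decided by
the rank of a constant matrix. One convergent subsequence proves this test,
and the existence and uniqueness of the PE decomposition each follow from it
in a few lines.

\end{document}
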